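\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OL}{\mathcal{O}_L}
\newcommand{\eps}{\varepsilon}

\title{Training Wide Neural Networks Without Feedback:\\ An Integration-by-Parts Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boopathy and Fiete showed that, in the Neural Tangent Kernel (NTK) regime, learning rules with frozen feedback follow gradient descent to within $\mathcal{O}(m^{-1/2})$ over bounded times, where $m$ is the width. Their rules need the exact backpropagation Jacobian of the initial network. We show that the same conclusion can be reached with no feedback to the hidden layers. Using Gaussian integration by parts, we express the NTK of a deep network as an inner product between its last hidden layer and a second signal sent forward through the same weights. The resulting rule is deterministic and local, and it changes only the readout. It follows full gradient descent at training and test points to within $\mathcal{O}(m^{-1/2})$ for smooth activations and $\mathcal{O}(m^{-1/3})$ for ReLU. The result covers minibatch training with smooth losses, and it holds for all time under full-batch training with the squared loss. In the worst case, no neuron-local rule without weight transport approximates the kernel of gradient descent at a better rate.
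\end{abstract}

\section{Introduction}
Backpropagation sends errors to hidden neurons through the transposes of the forward weights. No biological mechanism is known to supply these transposes, a difficulty called the weight transport problem. Wide networks in the NTK regime \citep{jacot} are a convenient place to ask how much of this machinery is needed, because there the effect of a learning rule on the network function is summarized by a kernel.

\citet{bf} proved that transport is needed at most once. Their Align rules compute the backpropagation Jacobian at initialization, keep it fixed, and agree with gradient descent as the width grows. Later work suggested that this one transport is essential: with independent random feedback, the hidden layers drop out of the limiting kernel, and the network learns as if only its readout were trained \citep{bordelon}. That analysis assumes that the readout follows the ordinary delta rule.

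In this work, we change the presynaptic factor of the delta rule. A network's function can be moved in the direction chosen by gradient descent without moving the same parameters, and at Gaussian initialization a suitable readout update can be computed by a forward pass. Each hidden neuron emits one extra signal, which depends on its own inputs and travels along its existing synapses. Errors are used only at the output layer.

Our contributions are as follows:
\begin{itemize}
\item We represent the NTK of a fully connected network of any depth by two forward signals, and bound the error at finite width (Proposition~\ref{p:kernel}).
\item We strengthen the equivalence theorem of \citet[Proposition~2]{bf}. It now holds at the same rate for a rule with no backward pass and no weight transport, even at initialization. For both this rule and the Align rules, we also cover ReLU, minibatches, general smooth losses and, for the squared loss, unbounded training time (Proposition~\ref{p:main}).
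\item We show that adding independent random feedback also reproduces the input-weight alignment of gradient descent in every hidden layer (Proposition~\ref{p:align}).
\item We prove lower bounds showing that both of our kernel approximation rates are optimal among neuron-local rules without transport (Proposition~\ref{p:lower}).
\end{itemize}

\section{Related Work}
\paragraph{Wide neural networks.}
Gradient descent on wide networks approaches kernel dynamics \citep{jacot,arora}. \citet{lee} bound the distance to the linearized network uniformly in time, and \citet{huang} show that for sufficiently smooth activations the kernel drifts by only about $1/m$. For general architectures, \citet{mosig} obtains convergence to the limiting dynamics at rate $\sqrt{\log m/m}$ over a fixed training time. Our treatment of gradient descent itself follows established methods: confinement to a ball around initialization \citep{lee}, smallness of the coordinates of backward signals \citep{liu}, and counting ReLU sign changes \citep{allenzhu}.

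Several works realize the NTK by other features. \citet{zandieh} construct separate random feature maps, and \citet{calvo} approximate computed tangent features by linear functions of the last hidden layer. Closest to our identity is the observation of \citet{simon} that, for one hidden layer and normalized inputs, the NTK arises from the activation kernel by multiplying its $k$th Hermite component by $1+k$. They use this to design a new activation function. We keep the given deep network and its initialization, and change only the learning rule.

\paragraph{Biologically-plausible learning.}
Feedback alignment (FA) and direct feedback alignment (DFA) use fixed random feedback \citep{lillicrap,nokland}. Sign symmetry copies the signs of the forward weights \citep{liao}, and weight mirrors learn the feedback weights \citep{akrout}. \citet{song} found that in wide two-layer networks trained by FA, only the readout contributes to the limiting kernel. \citet{bordelon} computed the limiting kernels at any depth by mean field theory. If feedback and initial forward weights have correlation $\varrho$, a layer $k$ steps below the readout is discounted by $\varrho^k$. In that family, the NTK is recovered only at $\varrho=1$, which is the case of \citet{bf}.

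Perturbation and forward-gradient methods also avoid a backward pass \citep{fiete,baydin}. They estimate the gradient from random probes and control the sampling error by taking many probes or small steps. Our rule uses one deterministic extra pass, and its error vanishes with width at a fixed step size.

\section{The Tangent Kernel From a Forward Pass}
We first define the extra forward signal. We then explain why it produces the NTK at infinite width, and state the error at finite width.

\subsection{Companion activations}
Consider a network with $N\geq2$ layers in the neural tangent parameterization:
\begin{equation}
h_0(x)=x,\qquad z_l(x)=\frac{1}{\sqrt{m_{l-1}}}W_lh_{l-1}(x)+b_l,\qquad h_l(x)=\sigma(z_l(x)),\qquad f(x)=z_N(x).
\end{equation}
All weights and biases are initialized as independent standard Gaussians. Inputs lie in $\X=\{x:\|x\|\leq\rho\sqrt{m_0}\}$, and $m=\min\{m_1,\dots,m_{N-1}\}$. We treat two cases, each with a rate $\eps$ and a function $\tau$. The number $\kappa\geq1$ is fixed.
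\begin{description}
\item[(S)] $\sigma$ is differentiable, $\sigma'$ is bounded and Lipschitz, and $m_{l+1}\leq\kappa m_l$ for $1\leq l\leq N-2$. We set $\eps=m^{-1/2}$ and $\tau=\sigma'$.
\item[(R)] $\sigma$ is the ReLU, $\sigma'(z)=1\{z>0\}$, and all hidden widths are at most $\kappa m$. We set $\eps=m^{-1/3}$ and $\tau(z)=\min\{1,\max\{0,z/\eps\}\}$.
\end{description}
Case (S) contains the activations allowed by \citet{bf}. The width condition is absent from their statement but is used in their proof, which takes $\|W_{l+1}\|_{op}/\sqrt{m_l}$ to be stochastically bounded. In case (R), $\tau$ is a surrogate derivative of the kind used for spiking networks \citep{neftci}. In both cases $\tau'$ denotes a bounded Borel version of the almost-everywhere derivative.

The limiting kernels of \citet{jacot} are given by $\Phi_1(x,x')=\Theta_1(x,x')=1+x^Tx'/m_0$ and
\begin{equation}\label{e:ntk}
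\Phi_{l+1}=1+\E[\sigma(Z)\sigma(Z')],\qquad \dot\Phi_l=\E[\sigma'(Z)\sigma'(Z')],\qquad \Theta_{l+1}=\Phi_{l+1}+\dot\Phi_l\Theta_l .
\end{equation}
Here $(Z,Z')$ is centered Gaussian, with covariance given by $\Phi_l$ on the pair $(x,x')$. The NTK is $\Theta=\Theta_N$.

We define the \textit{companion activations} $v_l$ by $v_0(x)=x$ and, for $1\leq l\leq N-1$,
\begin{equation}\label{e:comp}
u_l=\frac{1}{\sqrt{m_{l-1}}}W_lv_{l-1}+b_l,\qquad
v_l=\sigma(z_l)+\tau(z_l)\odot u_l-\Theta_l(x,x)\,\tau'(z_l).
\end{equation}
They pass through the same weights as the ordinary activations, in the same direction. The scalar $\Theta_l(x,x)$ is deterministic and depends on $x$ only through its norm. For normalized inputs it is one constant per layer.

\subsection{The identity at infinite width}
Let $(Z,Z',U')$ be the values of $z_l(x)$, $z_l(x')$ and $u_l(x')$ at one neuron. Given the earlier layers, this triple is centered Gaussian. Gaussian integration by parts \citep{stein} gives
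\begin{equation}\label{e:stein}
\E[\sigma(Z)\tau(Z')U']=\E[ZU']\,\E[\sigma'(Z)\tau(Z')]+\E[Z'U']\,\E[\sigma(Z)\tau'(Z')].
\end{equation}
Suppose that $\tau=\sigma'$, $\E[ZU']=\Theta_l(x,x')$ and $\E[Z'U']=\Theta_l(x',x')$. The first term on the right is then the term $\dot\Phi_l\Theta_l$ of Equation~\eqref{e:ntk}. The second is cancelled by the last term of Equation~\eqref{e:comp}. The covariance between $z_{l+1}(x)$ and $u_{l+1}(x')$ is therefore $\Theta_{l+1}(x,x')$ in the limit, and the argument repeats at the next layer.

\subsection{The identity at finite width}
At initialization, define the empirical kernel
\begin{equation}
\hat K_l(x,x')=1+\frac{1}{m_{l-1}}h_{l-1}(x)^Tv_{l-1}(x').
\end{equation}

\begin{prop}\label{p:kernel}
Assume (S) or (R), with no restriction on the ratios of widths. For every $p\geq1$ there is a constant $C$, depending only on $p,N,\sigma,\rho$, such that for all $x,x'\in\X$,
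\begin{equation}
\bigl(\E|\hat K_N(x,x')-\Theta(x,x')|^p\bigr)^{1/p}\leq C\eps .
\end{equation}
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{a:kernel}.
\end{proof}

For ReLU, a ramp of length $\eps$ introduces a bias of order $\eps$ and a sampling error of order $(m\eps)^{-1/2}$. The choice $\eps=m^{-1/3}$ balances the two. The exponent does not deteriorate with depth, because the extra variances introduced at successive layers add.

\subsection{Discussion}
Equation~\eqref{e:comp} comes from a classical formula. For a standard Gaussian vector $\theta$ and sufficiently regular functions $F,G$, one has $\E[\nabla F^T\nabla G]=\E[F\,\mathcal{L}G]$, where $\mathcal{L}=\theta^T\nabla-\sum_i\partial_i^2$ is the Ornstein--Uhlenbeck operator up to sign \citep{nourdin}. The left side is a mean tangent kernel, while the right side contains no derivative of $F$. In case (S), applying the chain rule to $u_l=\mathcal{L}z_l$ and $v_l=(1+\mathcal{L})h_l$ yields Equation~\eqref{e:comp}, once the squared gradient of each pre-activation is replaced by its limit $\Theta_l(x,x)$. Laplacians with respect to inputs are propagated forward in a similar way by \citet{li}. Here large width removes the need to carry a gradient alongside.

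\section{A Feedback-Free Rule Reproduces Gradient Descent}
Let $r^{(t)}(x)=\nabla_{z_N}L(f^{(t)}(x),y(x))$ be the error of the network being trained, and let $g_l(x)=\nabla_{z_l}f(x)\in\R^{m_l\times m_N}$ be its backpropagation Jacobian. We assume that $\nabla_{z_N}L(\cdot,y(x))$ is $\beta$-Lipschitz and has norm at most $\beta$ at the origin. This includes the squared loss with bounded targets and the softmax cross-entropy.

A \textit{schedule} is a measurable family $(\mu_t)$ of probability measures on $\X$, independent of the initialization. It can be a fixed training distribution or a sequence of minibatches. All rules that we consider have the form
\begin{equation}\label{e:rule}
\dot W_l=-\frac{\eta}{\sqrt{m_{l-1}}}\E_{x\sim\mu_t}\bigl[\gamma_l(x)\,r(x)\,a_{l-1}(x)^T\bigr],\qquad
\dot b_l=-\eta\,\E_{x\sim\mu_t}\bigl[\gamma_l(x)\,r(x)\bigr].
\end{equation}
The integrands are evaluated at time $\underline t$, where $\underline t=t$ for continuous training and $\underline t=\lfloor t\rfloor$ for discrete steps of size $\eta$. Our statements apply to every absolutely continuous solution. The rules differ in their feedback $\gamma_l$ and presynaptic factor $a_{l-1}$:
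\begin{center}
\begin{tabular}{lll}
\toprule
Rule & Feedback $\gamma_l$ & Presynaptic factor $a_{l-1}$\\
\midrule
Gradient descent & current $g_l$ & current $h_{l-1}$\\
Align-ada \citep{bf} & initial $g_l$ & current $h_{l-1}$\\
Align-zero \citep{bf} & initial $g_l$ & initial $h_{l-1}$\\
Stein-readout (this work) & $0$ for $l<N$, and $I$ for $l=N$ & $v_{N-1}$ for $l=N$\\
\bottomrule
\end{tabular}
\end{center}
Thus \textit{Stein-readout} leaves the hidden layers fixed and sets
\begin{equation}\label{e:sr}
\dot W_N=-\frac{\eta}{\sqrt{m_{N-1}}}\E_{x\sim\mu_t}\bigl[r(x)\,v_{N-1}(x)^T\bigr],\qquad \dot b_N=-\eta\,\E_{x\sim\mu_t}[r(x)].
\end{equation}
It costs two forward passes per example and stores no Jacobians. The trained model has the original architecture, and the companion activations are not needed for prediction.

\begin{prop}\label{p:main}
Assume (S) or (R). Let $f^{(t)}$ be trained by gradient descent on all layers. Let $f_*^{(t)}$ be trained by Stein-readout, Align-zero or Align-ada, with the same initialization, schedule and learning rate. For every $\delta>0$ there is a constant $C$ such that, for all $m\geq C$ and each $x\in\X$, with probability at least $1-\delta$,
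\begin{equation}\label{e:main}
\sup_{0\leq t<T}\|f^{(t)}(x)-f_*^{(t)}(x)\|\leq C\eps .
\end{equation}
This holds in each of the following settings.
\begin{enumerate}
\item[(i)] $T<\infty$. Then $C$ depends only on $\delta,T,\eta,\beta,N,m_N,\sigma,\rho,\kappa$. In particular, it does not depend on the schedule, the number of training points or the input dimension.
\item[(ii)] $T=\infty$, $L(f,y)=\frac12\|f-y\|^2$, and $\mu_t=p_x$ is a fixed distribution with finite support, on which $\Theta$ is positive definite. For discrete steps we require $\eta\lambda_{\max}<2$, where $\lambda_{\max}$ is the largest eigenvalue of $\Theta$ as an operator on $L^2(p_x)$. Here $C$ may also depend on $p_x$.
\end{enumerate}
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{a:main}.
\end{proof}

The theorem of \citet{bf} is the special case of (i) with an Align rule, case (S), continuous time, the squared loss and a fixed finite training set. The definiteness condition in (ii) holds for every non-polynomial activation considered here \citep{carvalho}. The companion activations cannot be replaced by the ordinary ones in Equation~\eqref{e:sr}. Doing so gives the limiting kernel $\Phi_N$, and $\Phi_N(x,x)<\Theta(x,x)$ for every non-constant $\sigma$.

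\citet{bf} also studied the weight-change correlation matrices
\begin{equation}
\Delta_l^{(t)}=(W_l^{(t)}-W_l^{(0)})^T(W_l^{(t)}-W_l^{(0)}),
\end{equation}
and showed that gradient descent aligns them with error-weighted correlations of the layer inputs. These matrices can also be reproduced without transport. Let $B_2,\dots,B_N$ be independent copies of the initial weight matrices, and define the random feedback
\begin{equation}\label{e:fa}
\tilde g_N=I,\qquad \tilde g_l(x)=\frac{1}{\sqrt{m_l}}\,\mathrm{diag}\bigl(\sigma'(z_l^{(0)}(x))\bigr)B_{l+1}^T\,\tilde g_{l+1}(x).
\end{equation}
The rule \textit{Stein-align} uses $\gamma_l=\tilde g_l$ and $a_{l-1}=h_{l-1}^{(0)}$ in the hidden layers, and Equation~\eqref{e:sr} with $v_{N-1}^{(0)}$ in the readout. Like Align-zero, it uses activations of the initial network.

\begin{prop}\label{p:align}
Assume (S). In both settings of Proposition~\ref{p:main}, its conclusion holds for Stein-align. With the same quantifiers, the matrices $\Delta_{l,*}^{(t)}$ of Stein-align and $\Delta_l^{(t)}$ of gradient descent satisfy
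\begin{equation}
\max_{1\leq l\leq N-1}\ \sup_{0\leq t<T}\|\Delta_l^{(t)}-\Delta_{l,*}^{(t)}\|_{op}\leq Cm^{-1/2}.
\end{equation}
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{a:align}.
\end{proof}

Stein-readout and Stein-align learn the same function in the limit, although only the second changes its hidden weights. Alignment in the hidden layers is therefore not required for equivalence to gradient descent.

\section{Limits of Local Rules Without Transport}
We now ask whether another local rule could approximate the kernel of gradient descent more accurately. An obstruction appears already for
\[
f(x)=\frac1{\sqrt m}\sum_{j=1}^m w_j\sigma(\xi_jx+b_j)+b_{\rm out},\qquad x\in[-1,1],
\]
trained on the single input $0$ with error $r$. We call a rule \textit{neuron-local without transport} if its initial update is
\begin{equation}\label{e:local}
\dot w_j=-\frac{\eta r}{\sqrt m}\,\psi(\xi_j,b_j,\omega_j,w_j),\qquad
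(\dot\xi_j,\dot b_j)=-\frac{\eta r}{\sqrt m}\,\chi(\xi_j,b_j,\omega_j),\qquad
\dot b_{\rm out}=-\eta rc .
\end{equation}
The $\omega_j$ are i.i.d.\ variables independent of the initialization, such as feedback weights or noise. The square-integrable functions $\psi,\chi$ and the number $c$ are arbitrary and may depend on $m$. Absence of transport means that $\chi$ does not see the outgoing weight $w_j$. The class contains FA, DFA, last-layer training and both of our rules.

The initial velocity of the output is $\dot f^{(0)}(x)=-\eta rK_*(x)$ for a random kernel $K_*$. We write $K_{gd}$ for the corresponding kernel of gradient descent on the same network.

\begin{prop}\label{p:lower}
Assume (S) with $\sigma$ non-constant, or (R). There is $c_\sigma>0$ such that, for every $m$ and every rule of the form~\eqref{e:local},
\begin{equation}
\sup_{|x|\leq1}\bigl(\E|K_*(x)-K_{gd}(x)|^2\bigr)^{1/2}\geq c_\sigma\eps .
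\end{equation}
For Stein-readout the left side is $\mathcal{O}(\eps)$.
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{a:lower}.
\end{proof}

In particular, the slower kernel rate for ReLU cannot be repaired by a better choice of $\tau$. The lower bound concerns the initial velocity at the worst test point. We do not claim a lower bound on the final predictions.

\section{Conclusion}
In the NTK regime, the function learned by backpropagation can be learned without sending any signal to the hidden layers. One extra forward signal and a modified delta rule achieve the accuracy previously proved for rules that copy the initial weights. The argument relies on Gaussian initialization, and we have proved it for fully connected networks. It makes no claim about feature-learning regimes. Networks with shared weights, and performance at practical widths, remain to be studied.

\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}
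\section*{Appendix}

\subsection{Proof of Proposition~\ref{p:kernel}}\label{a:kernel}
We condition on one layer at a time. Lemma~\ref{l:fwd} controls the ordinary activations. Integration by parts then gives the conditional mean of $\hat K_{l+1}$, and a moment inequality bounds its fluctuation.

\paragraph{Conventions.}
We write $X=\OL(a)$ if $\|X\|\leq aY$, where $Y$ is a measurable function of the inputs and the random weights, and every moment of $Y$ is bounded uniformly over widths and inputs in $\X$. Such bounds can be added and multiplied, and averaged over identically distributed neurons. If for every $p$ the conditional $L^p$ norm of $X$ is $\OL(a)$, then $X=\OL(a)$.

We use the inequality of \citet{rosenthal}: for i.i.d.\ $X_1,\dots,X_n$ and $p\geq2$,
\begin{equation}\label{e:ros}
\Bigl\|\frac1n\sum_jX_j-\E X_1\Bigr\|_{L^p}\leq C_p\bigl(n^{-1/2}\|X_1\|_{L^2}+n^{1/p-1}\|X_1\|_{L^p}\bigr)\leq2C_pn^{-1/2}\|X_1\|_{L^p}.
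\end{equation}

Let $\F_l$ be generated by the initial parameters of layers $1,\dots,l$, and let $\E_l=\E[\,\cdot\mid\F_{l-1}]$. Put
\[
\hat\Phi_l(x,x')=1+h_{l-1}(x)^Th_{l-1}(x')/m_{l-1},\qquad V_l=1+\|v_{l-1}(x')\|^2/m_{l-1}.
\]
Given $\F_{l-1}$, the triples $(z_{l,j}(x),z_{l,j}(x'),u_{l,j}(x'))$ are i.i.d.\ copies of a centered Gaussian $(Z,Z',U')$. The covariance of $(Z,Z')$ is given by $\hat\Phi_l$, and
\begin{equation}\label{e:cov}
\E_l[ZU']=\hat K_l(x,x'),\qquad \E_l[Z'U']=\hat K_l(x',x'),\qquad \E_l[U'^2]=V_l .
\end{equation}
Because of the biases, $Z$ and $Z'$ have variance at least $1$, and so have densities bounded by $1$. The deterministic kernels in Equation~\eqref{e:ntk} are bounded on $\X\times\X$ in terms of $N,\sigma,\rho$.

\begin{lemma}\label{l:fwd}
For $l\leq N$, $\hat\Phi_l=\Phi_l+\OL(m^{-1/2})$. For $l<N$, each of
\[
1+\E_l[\sigma(Z)\sigma(Z')]-\Phi_{l+1},\qquad \E_l[\sigma'(Z)\sigma'(Z')]-\dot\Phi_l,\qquad
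\frac{\sigma'(z_l(x))^T\sigma'(z_l(x'))}{m_l}-\dot\Phi_l
\]
is $\OL(m^{-1/2})$.
\end{lemma}
\begin{proof}
Let $\phi$ be Lipschitz, and let $G,G'$ be standard Gaussians with correlation $\varrho$. The function $\E[\phi(sG)\phi(s'G')]$ is locally Lipschitz in $s,s'$, with a constant of linear growth. Its derivative in $\varrho\in(-1,1)$ is $ss'\E[\phi'(sG)\phi'(s'G')]$, by Gaussian integration by parts. On covariance matrices with diagonal entries at least $1$, the parameters $(s,s',\varrho)$ are Lipschitz functions of the matrix. Hence $\E[\phi(Z)\phi(Z')]$ is locally Lipschitz in the covariance on this set, with a constant of polynomial growth.

We have $\hat\Phi_1=\Phi_1$. If the claim for $\hat\Phi_l$ holds, taking $\phi=\sigma$ bounds the first displayed quantity. Inequality~\eqref{e:ros} then gives the claim for $\hat\Phi_{l+1}$. In case (S), taking $\phi=\sigma'$ bounds the second quantity. In both cases, the bound on the third follows from the second and~\eqref{e:ros}.

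It remains to bound the second quantity in case (R). There $\E[\sigma'(Z)\sigma'(Z')]=(\pi-\vartheta)/(2\pi)$, where $\vartheta=\arccos\varrho$. Let $\hat\vartheta_l$ and $\vartheta_l$ be the angles associated with $\hat\Phi_l$ and $\Phi_l$. They agree for $l=1$, and we show by induction that they differ by $\OL(m^{-1/2})$.

Write $Z=sG_1$ and $Z'=s'(G_1\cos\hat\vartheta_l+G_2\sin\hat\vartheta_l)$, with $G_1,G_2$ independent standard Gaussians. Regard $(1,\sigma(Z))$ and $(1,\sigma(Z'))$ as vectors in $\R\oplus L^2(G_1,G_2)$, with norms $n,n'\geq1$. By homogeneity, the squared distance between their normalizations is
\[
Q=(1/n-1/n')^2+\E_l[Y^2],\qquad Y=\sigma(Z/n)-\sigma(Z'/n').
\]
Replacing $(s,s',\hat\vartheta_l)$ by their deterministic limits moves both vectors by $\OL(m^{-1/2})$. Thus
\[
\sqrt Q=2\sin(\vartheta_{l+1}/2)+\OL(m^{-1/2}).
\]
Define $\hat Q$ like $Q$, with $\E_l[Y^2]$ replaced by the average of $Y^2$ over the layer. The vectors $(1,h_l(x)/\sqrt{m_l})$ and $(1,h_l(x')/\sqrt{m_l})$ have norms within $\OL(m^{-1/2})$ of $n$ and $n'$. Thus
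\[
\hat Q^{1/2}=2\sin(\hat\vartheta_{l+1}/2)+\OL(m^{-1/2}).
\]
Since $z=\sigma(z)-\sigma(-z)$, the Gaussian $Z/n-Z'/n'$ is a difference of two variables distributed as $Y$. It also dominates $Y$ in absolute value. Conditionally, therefore, $\|Y\|_{L^{2p}}\leq C_p\|Y\|_{L^2}$, and~\eqref{e:ros} gives $\|\hat Q-Q\|_{L^p}\leq C_pm^{-1/2}Q$. As $Q\leq4$,
\[
|\hat Q^{1/2}-Q^{1/2}|\leq|\hat Q-Q|/\sqrt Q=\OL(m^{-1/2}),
\]
with $\hat Q=0$ almost surely when $Q=0$. Both angles at layer $l+1$ lie in $[0,\pi/2]$, where $2\sin(\vartheta/2)$ has a Lipschitz inverse. This completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:kernel}]
Let $\nu=m\eps^2$, so that $\nu=1$ in case (S) and $\nu=1/\eps$ in case (R). We prove by induction that, for all pairs of inputs,
\begin{equation}\label{e:ind}
\hat K_l=\Theta_l+\OL(\eps),\qquad V_l=\OL(\nu).
\end{equation}
Both statements are immediate for $l=1$. Assume that they hold at layer $l$.

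\textit{Conditional mean.} Equation~\eqref{e:stein} holds for Lipschitz $\sigma$ and $\tau$, even if the Gaussian triple is degenerate. Indeed, it holds for their mollifications, whose derivatives converge boundedly and almost everywhere, and $Z$ and $Z'$ each have a density. With Equation~\eqref{e:cov}, it gives
\begin{align}
\E_l\hat K_{l+1}(x,x')={}&1+\E_l[\sigma(Z)\sigma(Z')]+\hat K_l(x,x')\,\E_l[\sigma'(Z)\tau(Z')]\nonumber\\
&+\bigl(\hat K_l(x',x')-\Theta_l(x',x')\bigr)\E_l[\sigma(Z)\tau'(Z')].\label{e:mean}
\end{align}
Replacing $\tau$ by $\sigma'$ changes $\E_l[\sigma'(Z)\tau(Z')]$ by at most $\eps$. The last expectation is $\OL(1)$ in case (S). In case (R), let $s^2=\hat\Phi_l(x,x)$. Given $Z'=z'\in[0,\eps]$, the variable $Z$ has mean of size at most $s$ and variance at most $s^2$. Hence
\begin{equation}\label{e:sing}
\E_l|\sigma(Z)\tau'(Z')|^p\leq C_ps^p\eps^{1-p}\qquad(p\geq1),
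\end{equation}
and the last expectation is again $\OL(1)$. Lemma~\ref{l:fwd} and the induction hypothesis now give
\[
\E_l\hat K_{l+1}=\Phi_{l+1}+\Theta_l\dot\Phi_l+\OL(\eps)=\Theta_{l+1}+\OL(\eps).
\]

\textit{Fluctuation.} A coordinate of $v_l(x')$ has the form $P-\Theta_l(x',x')\tau'(Z')$, where $P=\sigma(Z')+\tau(Z')U'$. All conditional $L^p$ norms of $P$ and $\sigma(Z)P$ are $\OL(\sqrt\nu)$. By~\eqref{e:ros}, the layer average of $\sigma(Z)P$ differs from its conditional mean by $\OL(\sqrt{\nu/m})=\OL(\eps)$. The same bound holds for $\sigma(Z)\tau'(Z')$ in case (S), where $\tau'$ is bounded. In case (R), inequalities~\eqref{e:ros} and~\eqref{e:sing} bound the conditional $L^p$ norm of this fluctuation, for $p\geq2$, by
\[
C_ps\bigl((m\eps)^{-1/2}+(m\eps)^{1/p-1}\bigr)\leq2C_ps\eps .
\]
This proves the first part of~\eqref{e:ind} at layer $l+1$.

\textit{Size of the companion.} The layer average of $P^2$ is $\OL(\nu)$. The layer average of $\tau'(Z')^2$ is bounded in case (S). In case (R), it is $\eps^{-2}$ times the fraction of neurons with $Z'\in(0,\eps)$. That fraction is $\OL(\eps+m^{-1/2})=\OL(\eps)$ by~\eqref{e:ros}. In both cases $V_{l+1}=\OL(\nu)$.
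\end{proof}

\subsection{Proof of Proposition~\ref{p:main}}\label{a:main}
We show that every rule in the proposition moves the network function by a kernel within $\OL(\eps)$ of $\Theta I$. For Stein-readout this is Proposition~\ref{p:kernel}. For the other rules it follows from two lemmas on backward signals. We then compare each rule with the dynamics driven by $\Theta$.

We use two standard Gaussian estimates \citep[Theorems~4.4.5 and~6.2.1]{vershynin}. First, an $n\times n'$ standard Gaussian matrix has operator norm $\OL(\sqrt n+\sqrt{n'})$. Second, for a fixed matrix $Q$ and independent standard Gaussian vectors $w,w'\in\R^n$,
\begin{equation}\label{e:hw}
\|w^TQw-\mathrm{tr}\,Q\|_{L^p}+\|w^TQw'\|_{L^p}\leq C_p\sqrt n\,\|Q\|_{op}.
\end{equation}

Write $A_l=W_l/\sqrt{m_{l-1}}$ and $D_l=\mathrm{diag}(\sigma'(z_l))$, so that
\[
g_N=I,\qquad p_l=A_{l+1}^Tg_{l+1},\qquad g_l=D_lp_l .
\]
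A superscript $0$ denotes the value at the initial parameter vector $\theta^0$. Matrix norms are operator norms. The width condition gives $\|A_l^0\|=\OL(1)$ for $2\leq l\leq N$. Put $\Pi_l=\prod_{k=l}^{N-1}\dot\Phi_k$, with $\Pi_N=1$, so that $\Theta=\sum_{l=1}^N\Phi_l\Pi_l$.

\begin{lemma}\label{l:init}
For every $l$, $g_l^0(x)^Tg_l^0(x')=\Pi_l(x,x')I+\OL(m^{-1/2})$.
\end{lemma}
\begin{proof}
The case $l=N$ is trivial, so fix $l<N$. For $l\leq k<N$, set
\[
M_k=D_k^0A_k^0D_{k-1}^0\cdots A_{l+1}^0D_l^0,\qquad Q_k=M_k(x)M_k(x')^T,\qquad t_k=\mathrm{tr}\,Q_k/m_k .
\]
The matrix $Q_k$ is $\F_k$-measurable and has norm $\OL(1)$. By~\eqref{e:hw}, each entry of $A_{k+1}^0Q_k(A_{k+1}^0)^T$ is within $\OL(m^{-1/2})$ of the corresponding entry of $t_kI$. For $k+1<N$, summing the diagonal entries and using Lemma~\ref{l:fwd} gives
\[
t_{k+1}=t_k\,\frac{\sigma'(z_{k+1}^0(x))^T\sigma'(z_{k+1}^0(x'))}{m_{k+1}}+\OL(m^{-1/2})=t_k\dot\Phi_{k+1}+\OL(m^{-1/2}).
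\]
Also $t_l=\dot\Phi_l+\OL(m^{-1/2})$, so $t_{N-1}=\Pi_l+\OL(m^{-1/2})$. The lemma follows because $g_l^0(x)^Tg_l^0(x')=A_N^0Q_{N-1}(A_N^0)^T$, which is a matrix of fixed size.
\end{proof}

Call a random vector $q$ \textit{diffuse} if $q=Mw/\sqrt{m_{N-1}}$, where $\|M\|=\OL(1)$ and $w\in\R^{m_{N-1}}$ is standard Gaussian and independent of $(M,\F_{N-1})$. A diffuse vector has norm $\OL(1)$. It stays diffuse when multiplied by an $\F_{N-1}$-measurable matrix of norm $\OL(1)$. For $l<N$, the columns of $p_l^0$ and $g_l^0$ at any input are diffuse, with $w$ a row of $W_N^0$.

\begin{lemma}\label{l:ball}
Fix $R>0$, and let $\mathcal{B}_R$ be the Euclidean ball of radius $R$ around $\theta^0$. For $l<N$ and diffuse $q\in\R^{m_l}$, the following bounds hold at each input for the supremum over $\theta\in\mathcal{B}_R$, with constants that may depend on $R$:
\[
\|z_l-z_l^0\|=\OL(1),\qquad \|g_l-g_l^0\|=\OL(\sqrt\eps),\qquad \|q^T(g_l-g_l^0)\|=\OL(\eps).
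\]
\end{lemma}
\begin{proof}
All bounds below are uniform over $\mathcal{B}_R$. For $l\geq2$ we have $\|A_l-A_l^0\|\leq R/\sqrt m$. The first claim follows by induction from
\[
z_l-z_l^0=A_l(h_{l-1}-h_{l-1}^0)+(W_l-W_l^0)h_{l-1}^0/\sqrt{m_{l-1}}+(b_l-b_l^0)
\]
and Lemma~\ref{l:fwd}. The first term vanishes for $l=1$.

Let $E_l=|D_l-D_l^0|$, taken entrywise. We next show that every diffuse $q$ satisfies
\begin{equation}\label{e:gate}
q^TE_lq=\OL(\eps).
\end{equation}
Given $(M,\F_{N-1})$, the coordinate $q_j$ is centered Gaussian with some variance $s_j^2$. These variances satisfy $\max_js_j^2\leq\|M\|^2/m$ and $\sum_js_j^2\leq\|M\|^2$.

In case (S), the conditional $L^p$ norm of $\sum_jq_j^4$ is at most $C_p\sum_js_j^4\leq C_p\|M\|^4/m$. Hence
\[
q^TE_lq\leq C\|z_l-z_l^0\|\Bigl(\sum_jq_j^4\Bigr)^{1/2}=\OL(m^{-1/2}).
\]

In case (R), let $\zeta_j=\min\{1,\eps^2/(z_{l,j}^0)^2\}$. If the $j$th entry of $E_l$ is nonzero, then $|z_{l,j}^0|\leq|z_{l,j}-z_{l,j}^0|$. If in addition $q_j^2<\eps(z_{l,j}^0)^2$, then $q_j^2\leq\eps(z_{l,j}-z_{l,j}^0)^2$. If instead $q_j^2\geq\eps(z_{l,j}^0)^2$, then $(1+mq_j^2)\zeta_j\geq1$, because $m\eps^3=1$. Therefore
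\[
q^TE_lq\leq\eps\|z_l-z_l^0\|^2+\sum_jq_j^2(1+mq_j^2)\zeta_j .
\]
The last sum has conditional $L^p$ norm at most $C_p(1+\|M\|)^4m^{-1}\sum_j\zeta_j$. Given $\F_{l-1}$, the $\zeta_j$ are i.i.d.\ in $[0,1]$ with mean at most $4\eps$. Since $m_l\leq\kappa m$, inequality~\eqref{e:ros} gives $m^{-1}\sum_j\zeta_j=\OL(\eps)$. This proves~\eqref{e:gate}.

Applying~\eqref{e:gate} to the columns of $p_l^0$ gives $\|E_l^{1/2}p_l^0\|=\OL(\sqrt\eps)$. Now use
\[
g_l-g_l^0=(D_l-D_l^0)p_l^0+D_l(p_l-p_l^0),\qquad
p_l-p_l^0=(A_{l+1}-A_{l+1}^0)^Tg_{l+1}+(A_{l+1}^0)^T(g_{l+1}-g_{l+1}^0).
\]
Since $D_l$ and $E_l$ are bounded, downward induction from $g_N=g_N^0$ shows that both differences are $\OL(\sqrt\eps)$. This is the second claim. It also gives $\|E_l^{1/2}p_l\|=\OL(\sqrt\eps)$.

Finally,
\[
q^T(g_l-g_l^0)=q^T(D_l-D_l^0)p_l+\bigl((A_{l+1}-A_{l+1}^0)D_l^0q\bigr)^Tg_{l+1}+(A_{l+1}^0D_l^0q)^T(g_{l+1}-g_{l+1}^0).
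\]
The first term has norm at most $\|E_l^{1/2}q\|\,\|E_l^{1/2}p_l\|=\OL(\eps)$. The second is $\OL(m^{-1/2})$. The third vanishes for $l=N-1$. For smaller $l$, the vector $A_{l+1}^0D_l^0q$ is diffuse, so downward induction proves the last claim.
\end{proof}

Expanding both factors around initialization and applying Lemmas~\ref{l:init} and~\ref{l:ball}, we obtain
\begin{equation}\label{e:gg}
\sup_{\theta,\theta'\in\mathcal{B}_R}\|g_l(\theta,x)^Tg_l(\theta',x')-\Pi_l(x,x')I\|=\OL(\eps).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:main}]
We condition on the schedule. Write Equation~\eqref{e:rule} as
\[
\dot\theta^{(t)}=-\eta\,\E_{x'\sim\mu_t}\bigl[J(\theta^{(\underline t)},x')\,r^{(\underline t)}(x')\bigr].
\]
By the chain rule, for almost every $t$,
\begin{equation}\label{e:dyn}
\dot f^{(t)}(x)=-\eta\,\E_{x'\sim\mu_t}\bigl[K(\theta^{(t)},\theta^{(\underline t)};x,x')\,r^{(\underline t)}(x')\bigr],
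\end{equation}
where
\begin{equation}\label{e:K}
K(\theta,\theta';x,x')=\sum_{l=1}^N\Bigl(1+\frac{h_{l-1}(\theta,x)^Ta_{l-1}(\theta',x')}{m_{l-1}}\Bigr)g_l(\theta,x)^T\gamma_l(\theta',x').
\end{equation}
This is valid for ReLU as well, since an absolutely continuous function has zero derivative almost everywhere on its zero set.

For gradient descent and the Align rules, we have $\|J(\theta^0,x)\|=\OL(1)$. For each $R$, Lemmas~\ref{l:fwd} and~\ref{l:ball} and Equation~\eqref{e:gg} provide $\Xi(x,x')=\OL(1)$ such that, for all $\theta,\theta'\in\mathcal{B}_R$,
\begin{equation}\label{e:hyp}
\|K(\theta,\theta';x,x')-\Theta(x,x')I\|\leq\eps\,\Xi(x,x'),\qquad
\|J(\theta,x)-J(\theta^0,x)\|\leq\sqrt\eps\,\Xi(x,x).
\end{equation}
In case (R), these bounds allow any value in $[0,1]$ for the derivative at a zero pre-activation, and they are preserved by convex combinations of $J$. The proof therefore also covers the corresponding differential inclusion.

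For Stein-readout the hidden layers never move, so $K=\hat K_NI$ at all times. By Proposition~\ref{p:kernel}, the first bound in~\eqref{e:hyp} holds along the whole trajectory. For this rule, all steps below that involve $J$ or the exit time are omitted.

Let $F^{(t)}$ solve the limiting equation, started from the actual initial function:
\[
F^{(t)}(x)=f^{(0)}(x)-\eta\int_0^t\E_{x'\sim\mu_s}\bigl[\Theta(x,x')\,\bar r^{(\underline s)}(x')\bigr]ds,\qquad
\bar r^{(s)}(x)=\nabla_{z_N}L(F^{(s)}(x),y(x)).
\]
It has a unique solution by Picard iteration. For the rest of the proof, $f^{(t)}$ denotes the network trained by any one of the four rules. By the triangle inequality, it suffices to show that $\sup_t\|f^{(t)}(x)-F^{(t)}(x)\|\leq C\eps$ with probability at least $1-\delta/2$. Writing $K_s$ for the kernel in Equation~\eqref{e:dyn} at time $s$, we have
\begin{equation}\label{e:diff}
f^{(t)}(x)-F^{(t)}(x)=-\eta\int_0^t\E_{x'\sim\mu_s}\Bigl[(K_s-\Theta I)(x,x')\,r^{(\underline s)}(x')+\Theta(x,x')(r^{(\underline s)}-\bar r^{(\underline s)})(x')\Bigr]ds .
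\end{equation}

\textit{Setting (i).} Let $\|\cdot\|_\mu$ be the $L^2$ norm for the measure $\mu_s(dx)\,ds$ on $[0,T]\times\X$. Lemma~\ref{l:fwd} gives $f^{(0)}(x)=\OL(1)$. Since $\Theta$ is bounded, Gr\"onwall's inequality gives
\[
\sup_{t\leq T,\ x\in\X}\|F^{(t)}(x)-f^{(0)}(x)\|\leq C(1+\|f^{(0)}\|_\mu).
\]
By Fubini's theorem and Markov's inequality, there is a constant $B\geq1$ such that, with probability at least $1-\delta/4$,
\[
\|\bar r^{(\underline s)}\|_\mu\leq B,\qquad \|J(\theta^0,\cdot)\|_\mu\leq B .
\]
Set $R=4\eta B^2$ and take the corresponding $\Xi$. Outside a further event of probability $\delta/4$, a constant bounds $\|\Xi\|_{\mu\otimes\mu}$, the norm $\|x'\mapsto\Xi(x',x')\|_\mu$, and $\|\Xi(x,\cdot)\|_\mu$ at the given test point.

Let $t_*$ be the smaller of $T$ and the first time at which $\|\theta^{(t)}-\theta^0\|=R$. Define
\[
d_t(x)=\sup_{s\leq t}\|f^{(s)}(x)-F^{(s)}(x)\|,\qquad \varphi(t)=\int_0^t\E_{x\sim\mu_s}[d_s(x)^2]\,ds .
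\]
We have $\|r^{(\underline s)}(x)-\bar r^{(\underline s)}(x)\|\leq\beta d_s(x)$. For $t\leq t_*$ and every input $x$, Equation~\eqref{e:diff} and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:d}
d_t(x)\leq\eta\eps\|\Xi(x,\cdot)\|_\mu\bigl(B+\beta\sqrt{\varphi(t)}\bigr)+C\sqrt{\varphi(t)} .
\end{equation}
Squaring and integrating against $\mu_t$ yields
\[
\varphi'(t)\leq C\varphi(t)+C\eps^2k(t)(1+\varphi(t)),\qquad k(t)=\E_{x\sim\mu_t}\|\Xi(x,\cdot)\|_\mu^2 .
\]
Since $\int_0^Tk=\|\Xi\|_{\mu\otimes\mu}^2\leq C$, Gr\"onwall's inequality gives $\varphi(t_*)\leq C\eps^2$. For sufficiently large $m$, it follows that
\[
\|\theta^{(t_*)}-\theta^0\|\leq\eta(B+C\sqrt\eps)(B+C\eps)<R .
\]
Hence $t_*=T$, and Equation~\eqref{e:d} gives $d_T(x)\leq C\eps$ at the test point. No constant depends on the schedule or on $m_0$.

\textit{Setting (ii).} Norms of errors are now taken in $L^2(p_x)$. The limiting error is $\bar r^{(t)}=\exp(-\eta t\Theta)r^{(0)}$ in continuous time, and $\bar r^{(k)}=(I-\eta\Theta)^kr^{(0)}$ in discrete time. By assumption, there is $\lambda>0$ such that these propagators have norm at most $\exp(-2\lambda t)$ and $\exp(-2\lambda k)$, respectively.

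Choose $B\geq1$ so that, with probability at least $1-\delta/4$, it bounds $\|r^{(0)}\|$ and all $\|J(\theta^0,x')\|$ for $x'$ in the support of $p_x$. Set
\[
R=4\eta B^2\int_0^\infty\exp(-\lambda\underline s)\,ds .
\]
Outside a further event of probability $\delta/4$, the variable $\Xi$ is bounded by a constant on all pairs formed from the training points and the test point.

Until $\|\theta^{(t)}-\theta^0\|$ reaches $R$, the error satisfies
\[
\dot r^{(t)}=-\eta(\Theta+\mathcal{E}_t)r^{(t)}\qquad\text{or}\qquad r^{(k+1)}=(I-\eta\Theta-\eta\mathcal{E}_k)r^{(k)},
\]
where $\|\mathcal{E}\|\leq C\eps$. In the discrete case, $\mathcal{E}_k$ is the average of $K_s-\Theta I$ over $[k,k+1]$. The operators $\mathcal{E}$ need not be symmetric. For large $m$, differentiating $\|r^{(t)}\|^2$, or taking norms in the recursion, gives the first of the following bounds. Variation of constants then gives the second:
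\begin{equation}\label{e:decay}
\|r^{(\underline t)}\|\leq B\exp(-\lambda\underline t),\qquad \|r^{(\underline t)}-\bar r^{(\underline t)}\|\leq C\eps\exp(-\lambda\underline t).
\end{equation}
The total parameter displacement is at most $\eta(B+C\sqrt\eps)B\int_0^\infty\exp(-\lambda\underline s)\,ds<R$. Thus the parameters never reach the boundary of $\mathcal{B}_R$, and~\eqref{e:decay} holds for all time. Substituting it into Equation~\eqref{e:diff} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{p:align}}\label{a:align}
The random feedback has nearly the same inner products as the true Jacobian, so it produces nearly the same weight-change correlations. It is also nearly orthogonal to the true Jacobian, so it barely affects the output.

\begin{proof}
The proof of Lemma~\ref{l:init} applies with $B_k$ in place of $W_k^0$ in the matrices $A_k^0$, and with the matrices $D_k^0$ unchanged. Indeed, $B_{k+1}$ is independent of the resulting $Q_k$. Thus
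\begin{equation}\label{e:tt}
\tilde g_l(x)^T\tilde g_l(x')=\Pi_l(x,x')I+\OL(m^{-1/2}).
\end{equation}
For $l<N$, each entry of $g_l^0(x)^T\tilde g_l(x')$ has the form $w^TQw'/m_{N-1}$. Here $w$ is a row of $W_N^0$, $w'$ is a row of $B_N$, and $Q$ is independent of both and has norm $\OL(1)$. By~\eqref{e:hw}, these entries are $\OL(m^{-1/2})$. The columns of $\tilde g_l(x')$ are diffuse, so Lemma~\ref{l:ball} gives
\[
\sup_{\theta\in\mathcal{B}_R}\|g_l(\theta,x)^T\tilde g_l(x')\|=\OL(m^{-1/2}).
\]
The hidden layers therefore contribute $\OL(m^{-1/2})$ to Equation~\eqref{e:K}.

By~\eqref{e:ind}, $\|v_{N-1}^0\|/\sqrt{m_{N-1}}=\OL(1)$ in case (S). Together with Lemma~\ref{l:ball}, this shows that the readout contributes $\hat K_NI+\OL(m^{-1/2})$. The map $J$ is constant in $\theta$ and has norm $\OL(1)$. Hence~\eqref{e:hyp} holds, and the proof of Proposition~\ref{p:main} applies to Stein-align.

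For either gradient descent or Stein-align, and for $l<N$, Equation~\eqref{e:rule} gives
\[
\Delta_l^{(t)}=\frac{\eta^2}{m_{l-1}}\int_0^t\!\!\int_0^t\E_{x\sim\mu_s,\,x'\sim\mu_{s'}}\bigl[a\,r^T\gamma^T\gamma'\,r'\,a'^T\bigr]ds\,ds'.
\]
Here $a=a_{l-1}$, $\gamma=\gamma_l$ and $r$ are evaluated at $(\underline s,x)$, and the primed quantities at $(\underline s',x')$. We compare this matrix with the error-weighted correlation matrix
\[
\bar\Delta_l^{(t)}=\frac{\eta^2}{m_{l-1}}\int_0^t\!\!\int_0^t\E_{x\sim\mu_s,\,x'\sim\mu_{s'}}\bigl[h_{l-1}^0(x)\,\Pi_l(x,x')\,\bar r^T\bar r'\,h_{l-1}^0(x')^T\bigr]ds\,ds',
\]
which is the same for both rules. By Lemma~\ref{l:ball} and Equations~\eqref{e:gg} and~\eqref{e:tt}, the two integrands, divided by $m_{l-1}$, differ in norm by at most
\[
\Xi'(x,x')\bigl(\eps\|r\|\|r'\|+\|r-\bar r\|\|r'\|+\|\bar r\|\|r'-\bar r'\|\bigr),\qquad \Xi'=\OL(1).
\]
In setting (i), we have proved $\|\bar r\|_\mu\leq B$ and $\|r-\bar r\|_\mu\leq C\eps$. The Cauchy--Schwarz inequality then bounds the integral by $C\eps\|\Xi'\|_{\mu\otimes\mu}$. In setting (ii), Equation~\eqref{e:decay} bounds it by $C\eps$ times the maximum of $\Xi'$ over training pairs. Markov's inequality bounds these factors by a constant, outside an event of arbitrarily small probability. Both rules are thus within $C\eps$ of $\bar\Delta_l^{(t)}$, uniformly in $t$. A union bound over the rules and layers finishes the proof.
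\end{proof}

\subsection{Proof of Proposition~\ref{p:lower}}\label{a:lower}
For smooth activations, we show that no rule in the class can cancel the dependence of $K_{gd}$ on the squares $w_j^2$ at two test points simultaneously. For ReLU, the limiting kernel has a corner at the training point, and resolving this corner forces a large variance elsewhere.

\begin{proof}
The upper bound for Stein-readout follows from Proposition~\ref{p:kernel} and from~\eqref{e:hyp} for gradient descent at $\theta=\theta'=\theta^0$.

For the lower bound, the chain rule shows that $K_*(x)-K_{gd}(x)$ is the average of $m$ i.i.d.\ copies of
\[
S(x)=c-1+\sigma(\xi x+b)\bigl(\psi-\sigma(b)\bigr)+w\,\sigma'(\xi x+b)(x\chi_1+\chi_2)-w^2\sigma'(\xi x+b)\sigma'(b).
\]
Let $e$ be the supremum in the statement, which we may assume to be finite. Then each $S(x)$ is square-integrable, and
\begin{equation}\label{e:bv}
e^2\geq(\E S(x))^2+\frac{\mathrm{Var}\,S(x)}{m}\geq\frac{\E[S(x)^2]}{m}\qquad(|x|\leq1).
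\end{equation}

\textit{Case (S).} The function $\psi$ cancels in $H=\sigma(\xi+b)S(0)-\sigma(b)S(1)$. Given $(\xi,b,\omega)$, the variable $H$ is a quadratic polynomial in the standard Gaussian $w$, with leading coefficient $-\Omega$, where
\[
\Omega=\sigma'(b)\bigl(\sigma(\xi+b)\sigma'(b)-\sigma(b)\sigma'(\xi+b)\bigr).
\]
Its conditional second moment is at least $2\Omega^2$, since $w^2-1$ is orthogonal to $1$ and $w$. By the Cauchy--Schwarz inequality,
\[
\E[S(0)^2+S(1)^2]\geq\E\frac{2\Omega^2}{1+\sigma(b)^2+\sigma(\xi+b)^2}.
\]
The right side depends only on $\sigma$. Suppose that it is zero. Then $\Omega$ vanishes identically, by continuity. As $\sigma$ is non-constant, there is $b_0$ with $\sigma(b_0)\sigma'(b_0)\neq0$. Taking $b=b_0$ gives $\sigma'=k\sigma$ on $\R$ with $k\neq0$, which contradicts the boundedness of $\sigma'$. The right side is therefore positive, and~\eqref{e:bv} gives $e\geq c_\sigma m^{-1/2}$.

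\textit{Case (R).} Put
\[
\bar\psi=\E[\psi\mid\xi,b]-\sigma(b),\qquad Y_x=\sigma(\xi x+b)\,\bar\psi,\qquad I_x=1\{\xi x+b>0,\ b>0\}.
\]
Since $w$ is centered and independent of $(\xi,b,\omega)$, we have $\E[S(x)\mid\xi,b]=c-1+Y_x-I_x$. By~\eqref{e:bv}, the standard deviation of $Y_x$ is at most $\sqrt m\,e+1/2$. Moreover $Y_x=0$ with probability at least $1/2$, so $(\E Y_x)^2\leq\E[Y_x^2]/2$. It follows that
\begin{equation}\label{e:Y}
\E[Y_x^2]\leq2\,\mathrm{Var}\,Y_x\leq4me^2+1 .
\end{equation}

We take second differences at a scale $0<s\leq1/2$. By rotational invariance of $(\xi,b)$,
\[
\E[2I_0-I_s-I_{-s}]=\frac{\arctan s}{\pi}\geq\frac s4 .
\]
On the other hand, $Y_s+Y_{-s}-2Y_0=(s|\xi|-|b|)_+\,\bar\psi$. This vanishes outside the event $\{|b|\leq s|\xi|\}$, which has probability at most $s$. On that event, $\xi^2\bar\psi^2\leq4(Y_1^2+Y_{-1}^2)$. The Cauchy--Schwarz inequality and~\eqref{e:Y} give
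\[
|\E[Y_s+Y_{-s}-2Y_0]|\leq s^{3/2}\sqrt{8(4me^2+1)} .
\]
By~\eqref{e:bv}, the second difference of $\E S$ has absolute value at most $4e$. Therefore
\[
\frac s4\leq4e+s^{3/2}\sqrt{8(4me^2+1)}\qquad(0<s\leq1/2).
\]
Taking $s$ small shows that $e>0$. If $e>1/64$, the claim is immediate. Otherwise, taking $s=32e$ gives $1\leq2^{14}(4me^3+e)$. Hence $e\geq2^{-15}$ or $me^3\geq2^{-17}$. In either case $e\geq2^{-15}m^{-1/3}$.
\end{proof}

\end{document}
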